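\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Loss}{Loss}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Whatever Noise Can Do, Averaging Can Do:\\ The Universal Optimality of Microaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

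\begin{document}
\maketitle

\begin{abstract}
A data record can be blurred by randomizing it, or by replacing it with the average of a group. Boedihardjo, Strohmer and Vershynin measured the price of averaging by its covariance loss. We ask whether randomization can be much cheaper, and prove that it cannot. For every randomized mechanism with $\chi^2$-information $k-1$ and every $\e\in(0,1]$, there is a deterministic partition of the sample space into at most $(1+\e)k$ sets whose covariance loss is at most $C/\e$ times that of the mechanism. The comparison holds in the positive semidefinite order, and one partition serves all square-integrable random vectors in all dimensions. The order $1/\e$ is optimal. A parallel result holds for Shannon information. Consequently, microaggregation can match the re-identification probability of any anonymization method to within one percent, while staying within a constant factor of its mean squared error on every attribute.
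\end{abstract}

\section{Introduction}

{\em ``There is safety in numbers''}, says the proverb, and a data curator can take it literally: divide people into groups and publish only the group averages. This is called microaggregation. It is a rigid way to protect data. A curator who is willing to toss coins can add noise, swap values, erase random attributes, or draw the groups themselves at random. How much do we give up by forgoing all of these options?

\subsection{State of the art}

{\bf Covariance loss} was introduced by Boedihardjo, Strohmer and Vershynin \cite{BSV}. For a random vector $X$ and a partition $\FF$ of the sample space, it is the matrix
$$
\Loss(X|\FF)=\Sigma_X-\Sigma_Y=\E(X-Y)(X-Y)^{\mathsf T},\qquad Y=\E[X|\FF].
$$
They showed that if $X$ lies in the unit Euclidean ball, some partition into $k$ sets has loss $O(\sqrt{\log\log k/\log k})$ in the Frobenius norm. Jain, Sah and Sawhney \cite{JSS} obtained the optimal rate $O(1/\sqrt{\log k})$, and a shorter proof appears in \cite{BSV2}. These results describe the worst random vector in one norm. They do not say whether, for the data at hand, a different method would lose far less.

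{\bf Randomized masking} is the main competitor of microaggregation. The two have been compared empirically by weighing information loss against the risk of re-identification \cite{DT}. Bounding this risk also gives a probabilistic relaxation \cite{SD} of Sweeney's $k$-anonymity \cite{Sweeney}. We know of no theorem that compares microaggregation with all randomized methods.

\subsection{Our contributions}

We study the following question.
\begin{quote}
{\em ``Can a randomized mechanism lose much less covariance than every partition that reveals about as much information?''}
\end{quote}
There is a reason to expect so. A random mechanism can spread its error over many directions, while a partition has to commit to one grouping. Nevertheless, we show that every mechanism can be replaced by a partition with the following properties:
\begin{enumerate}[(i)]
\item {\bf (economy):} it reveals only slightly more information than the mechanism;
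\item {\bf (accuracy):} in every direction, its loss is larger by at most a constant factor;
\item {\bf (universality):} it works for all random vectors simultaneously;
\item {\bf (efficiency):} on a finite space, it can be found deterministically in polynomial time.
\end{enumerate}

\subsection{Covariance loss of a mechanism}

Let $(\Omega,\mu)$ be a probability space and let $\omega\sim\mu$. A {\em mechanism} assigns a probability distribution $Q_x$ to each $x\in\Omega$, measurably, and outputs $Z\sim Q_\omega$. Its covariance loss on a random vector $X=X(\omega)$ is
$$
\Loss(X|Z)=\Sigma_X-\Sigma_{\E[X|Z]}.
$$
Let $Q$ be the law of $Z$, and let $g$ be the density of $(\omega,Z)$ with respect to $\mu\otimes Q$. The {\em complexity} and the {\em mutual information} of the mechanism are
$$
k(Z)=\iint g^2\,d\mu\,dQ,\qquad I(\omega;Z)=\iint g\log g\,d\mu\,dQ .
$$
Both are infinite if there is no density. The number $k(Z)-1$ is the usual $\chi^2$-information. If $Z$ names the set containing $\omega$ in a partition into $k$ sets of positive probability, then $k(Z)=k$, whatever those probabilities are. Thus $k(Z)$ extends the notion of complexity used in \cite{BSV}.

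\begin{theorem}[Partitions dominate mechanisms]\label{thm:main}
Let $Z$ be a mechanism with $k(Z)<\infty$, and let $\e\in(0,1]$. There is a partition $\FF$ of $\Omega$ into at most $(1+\e)k(Z)$ sets such that
\begin{equation}\label{eq:main}
\Loss(X|\FF)\preceq\frac{C}{\e}\Loss(X|Z)
\end{equation}
for every $p$ and every square-integrable $X:\Omega\to\R^p$. Here $C$ is an absolute constant.
\end{theorem}

\begin{theorem}[Entropy version]\label{thm:entropy}
Let $Z$ be a mechanism with $I(\omega;Z)<\infty$, and let $\e\in(0,1]$. There is a countable partition $\FF$ that satisfies \eqref{eq:main} for all square-integrable $X$ and has Shannon entropy
$$
H(\FF)\le(1+\e)\big(I(\omega;Z)+2\big)+2\log(4/\e).
$$
\end{theorem}

\begin{remark}[Optimality]
In neither theorem can $C/\e$ be replaced by a factor smaller than $1/(2\e)$; see Proposition~\ref{prop:opt}. The constant $C$ given by our proof is very large, and we have not tried to reduce it.
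\end{remark}

\begin{remark}[Norms and higher moments]
Inequality \eqref{eq:main} passes to every norm that is monotone on positive semidefinite matrices. For $X$ in the unit ball, the tensorization principle \cite[Theorem~3.10]{BSV} then bounds the loss in higher moments too. Taking $Z$ to be $X$ plus Gaussian noise recovers the theorem of \cite{JSS}; see Corollary~\ref{cor:gauss}.
\end{remark}

\subsection{Anonymous microaggregation}

Let $\Omega=[n]$ be a set of individuals with the uniform measure, and let $X(i)=x_i$ be their records. An adversary who knows the data and the mechanism sees the output $Z$ for a random individual and tries to name that individual. The {\em re-identification probability} $\rho(Z)$ is the largest possible chance of success. For microaggregation with $N$ groups it is at most $N/n$. To protect each person separately, we may instead bound the {\em individual risks}
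$$
\rho_i(Z)=\E\big[\PP\{\omega=i\,|\,Z\}\;\big|\;\omega=i\big].
$$
If $Z$ is a group label, $\rho_i(Z)$ is the reciprocal of the size of the group of $i$.

\begin{theorem}[Universal optimality of microaggregation]\label{thm:anon}
Let $Z$ be any mechanism on $[n]$.
\begin{enumerate}[(a)]
\item For every $\e\in(0,1]$, there is a partition $\FF$ with re-identification probability at most $(1+\e)\rho(Z)$ that satisfies \eqref{eq:main} for all $X$.
\item Suppose that $\rho_i(Z)\le1/r$ for all $i$. For every $\eta\in(0,1/2]$, there is a partition $\FF$ in which all but at most $\eta n$ individuals belong to groups of size at least $r/2$, and
$$
\Loss(X|\FF)\preceq\eta^{-C}\Loss(X|Z)\quad\text{for all }X.
$$
\end{enumerate}
\end{theorem}

Some exceptional individuals are unavoidable in part (b); see Proposition~\ref{prop:outlier}. The theorem compares re-identification risks and record-level errors. It does not assert that the partition is differentially private.

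\subsection{Related work}

Replacing noise by quantization is a classical theme of information theory. Dithered quantization \cite{Ziv} and the strong functional representation lemma of Li and El Gamal \cite{LE} do this with the help of shared randomness. In our language they produce a {\em random} partition. For one scalar objective, the randomness can be fixed by averaging. Our difficulty is to fix it for all objectives at once. Newman's sampling argument \cite{Newman} and the reweighting method of Chazelle and Welzl \cite{CW} handle many objectives, but their bounds depend on the number of objectives. The positive semidefinite order is used to compare channels in \cite{MP}, for a different purpose.

We prove Theorem~\ref{thm:main} as a Poincar\'e inequality for a reversible Markov chain. In algebraic multigrid, such an inequality measures the quality of an aggregation \cite{NN}. It is related to decompositions of graphs into expanders \cite{OT} and into pieces of small resistance diameter \cite{AALO}, although our cells need not even be connected. Our inequality has no factor that grows with the number of vertices or cells.

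Our main borrowed tool is the barrier method of Batson, Spielman and Srivastava \cite{BSS}, together with ideas from its versions for summands of higher rank \cite{CHS} and for stable rank \cite{CNW}. We prove the forms we need. The last stage of the construction is a matrix version of Ward's agglomerative clustering \cite{Ward}.

\subsection{Outline of the paper}

Section~\ref{s:prelim} translates mechanisms into Markov kernels and sets up the barriers. Section~\ref{s:loss} proves Theorems~\ref{thm:main} and~\ref{thm:entropy} and their optimality. Section~\ref{s:anon} treats anonymity, and Section~\ref{s:more} specializes the main theorem to three mechanisms.

\section{Preliminaries}\label{s:prelim}

\subsection{Basic notation}

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. Logarithms are natural. For a vector $v$, the Euclidean norm is $|v|$, and $v^{\otimes2}=vv^{\mathsf T}$. The symbol $\|\cdot\|$ denotes the $L^2(\mu)$ norm of a function or the operator norm of a matrix. The sets of a partition $\FF$ are called {\em cells}. We write $P_\FF f=\E[f|\FF]$, and $f_F$ is the average of $f$ on a set $F$.

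The quadratic form of $\Loss(X|Z)$ at a vector $a$ equals $\Loss(\ip{X}{a}|Z)$. So it suffices to prove our theorems for scalar functions. For the same reason, every predictor $\hat X(Z)$ satisfies
\begin{equation}\label{eq:best}
\Loss(X|Z)\preceq\E\big(X-\hat X(Z)\big)^{\otimes2}.
\end{equation}

\subsection{Mechanisms and Markov kernels}\label{s:kernels}

Suppose that $Q_x$ has density $q(x,\cdot)$ with respect to a measure $\nu$, and put $\bar q(z)=\int q(x,z)\,d\mu(x)$. If $q(x,z)\le M(z)$ for all $x$, then
\begin{equation}\label{eq:complexity}
k(Z)=\iint\frac{q(x,z)^2}{\bar q(z)}\,d\mu(x)\,d\nu(z)\le\int M\,d\nu .
\end{equation}

Call a symmetric function $K(x,y)\ge0$ an {\em admissible kernel} if $\int K(x,y)\,d\mu(y)=1$ for almost every $x$, and the integral operator $K$ on $L^2(\mu)$ is positive semidefinite with finite trace. Then $0\preceq K\preceq I$ and $\tr K\ge1$. The Dirichlet form of $K$ is
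$$
\EE(f)=\ip{(I-K)f}{f}=\frac12\iint K(x,y)\big(f(x)-f(y)\big)^2\,d\mu(x)\,d\mu(y).
$$
Since $\sqrt{\EE}$ is a seminorm bounded by the $L^2$ norm,
\begin{equation}\label{eq:stable}
\EE(P_\FF f)\le2\EE(f)+2\|f-P_\FF f\|^2 .
\end{equation}

A mechanism of finite complexity defines the kernel $K(x,y)=\int g(x,z)g(y,z)\,dQ(z)$. As an operator, $K=T^*T$ with $Tf=\E[f|Z]$, and $T$ has kernel $g$. Hence $K$ is admissible, and
\begin{equation}\label{eq:dictionary}
\tr K=k(Z),\qquad \EE(f)=\Loss(f|Z).
\end{equation}

We call $K$ {\em irreducible} if $\EE$ vanishes only on constants. In general, the sets $F$ with $\EE(\mathbf 1_F)=0$ form a sigma-algebra, and every $f$ with $\EE(f)=0$ is measurable with respect to it. This sigma-algebra is finite modulo null sets, because the eigenvalue $1$ has finite multiplicity. We call its atoms {\em components}. The operator $K$ is the direct sum of irreducible admissible kernels on the components, each equipped with its normalized measure.

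\subsection{Barriers}

For a positive semidefinite $d\times d$ matrix $B$ and real numbers $s,u>0$, define
$$
\|B\|_{(s)}=\|B\|+\frac{\tr B}{s},\qquad
\Psi_u(B)=\tr\big[B(uI-B)^{-1}\big]=u\tr(uI-B)^{-1}-d,
$$
with $\Psi_u(B)=\infty$ if $\|B\|\ge u$. When $\|B\|<u$, we have $\tr B/u\le\Psi_u(B)\le\tr B/(u-\|B\|)$. Therefore
\begin{equation}\label{eq:gauge}
\|B\|_{(s)}\le u\quad\Longrightarrow\quad\Psi_u(B)\le s\quad\Longrightarrow\quad\|B\|_{(s)}\le2u .
\end{equation}

\begin{lemma}[Fixed barrier]\label{lem:fixed}
Let $B,M\succeq0$, $\|B\|<u$, $R=(uI-B)^{-1}$ and $\Delta>0$. If
$$
\frac{u}{\Delta}\tr(R^2M)+\tr(RM)\le1,
$$
then $\Psi_u(B+M)\le\Psi_u(B)+\Delta$.
\end{lemma}

\begin{proof}
We may assume $M\ne0$. Then $H=R^{1/2}MR^{1/2}$ has trace $h<1$, so $B+M\prec uI$ and
$$
(uI-B-M)^{-1}=R^{1/2}(I-H)^{-1}R^{1/2}\preceq R+\frac{RMR}{1-h}.
$$
Take traces and multiply by $u$.
\end{proof}

\begin{lemma}[Moving barrier]\label{lem:moving}
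Let $B\succ0$, $t\ge1$ and $\Psi_u(B)\le t$. Put $u'=(1+1/t)u$. There is a linear functional $\xi$, nonnegative on positive semidefinite matrices, such that $\xi(B)\le3t$ and
$$
\Psi_{u'}(B+M)\le t\quad\text{whenever }M\succeq0\text{ and }\xi(M)\le1 .
$$
\end{lemma}

\begin{proof}
Let $R=(u'I-B)^{-1}$. Diagonalizing $B$ shows that
$$
\Delta:=\Psi_u(B)-\Psi_{u'}(B)\ge(u'-u)\tr(R^2B)>0 .
$$
Set $\xi(M)=(u'/\Delta)\tr(R^2M)+\tr(RM)$. Then $\xi(B)\le u'/(u'-u)+t=2t+1\le3t$. Apply Lemma~\ref{lem:fixed} at the level $u'$.
\end{proof}

\section{Covariance loss}\label{s:loss}

By \eqref{eq:dictionary}, Theorem~\ref{thm:main} follows from the next statement.

\begin{theorem}[Poincar\'e partition]\label{thm:kernel}
Let $K$ be an admissible kernel with trace $k$, and let $\e\in(0,1]$. There is a partition $\FF$ into at most $(1+\e)k$ cells such that
$$
\|f-P_\FF f\|^2\le\frac C\e\,\EE(f)\quad\text{for all }f\in L^2(\mu).
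$$
\end{theorem}

The trace, the number of cells and both sides of the inequality are additive over components. So we assume that $K$ is irreducible. The proof is governed by the {\em defect}
$$
\gamma=\tr(K-K^2)\in[0,k],
$$
which measures how far $K$ is from a projection. In Sections~\ref{s:cores}--\ref{s:rounding} we build a partition with about $k+O(\gamma)$ cells. If the defect is small, this is enough. If it is large, the same defect makes it cheap to merge the surplus cells (Section~\ref{s:merging}).

\subsection{Spectral embedding}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $K$ in $[1/2,1)$, with orthonormal eigenfunctions $\phi_i$. Note that $d\le2k$. Define
$$
\Phi(x)=\Big(\frac{\phi_i(x)}{\sqrt{1-\lambda_i}}\Big)_{i=1}^d,\qquad B_\FF=\Loss(\Phi|\FF).
$$
The normalization is chosen so that
\begin{equation}\label{eq:white}
\EE(\ip{\Phi}{a})=|a|^2\quad\text{for all }a\in\R^d .
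\end{equation}

\begin{lemma}[One random vector suffices]\label{lem:one}
For every partition $\FF$ and every $f\in L^2(\mu)$,
$$
\|f-P_\FF f\|^2\le(2+\|B_\FF\|)\,\EE(f).
$$
\end{lemma}

\begin{proof}
Write $f=\E f+f_1+f_2$, where $f_1=\ip{\Phi}{a}$ and $f_2$ lies in the spectral subspace of $[0,1/2)$. Then $\|f_1-P_\FF f_1\|^2\le\|B_\FF\|\EE(f_1)$ and $\|f_2-P_\FF f_2\|^2\le\|f_2\|^2\le2\EE(f_2)$. Since $\EE(f)=\EE(f_1)+\EE(f_2)$, the triangle and Cauchy--Schwarz inequalities finish the proof.
\end{proof}

If $d=0$, the trivial partition proves the theorem, so we assume $d\ge1$. {\em Until Section~\ref{s:proof}, the space $\Omega$ is finite and all its points have positive mass.}

\subsection{Cores}\label{s:cores}

We first extract the part of the space on which $K$ already resembles a conditional expectation.

\begin{lemma}[Cores]\label{lem:cores}
There are disjoint sets $S_1,\dots,S_m$ with $0\le m\le k+2\gamma$ such that
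\begin{equation}\label{eq:cores}
\sum_{i=1}^m\int_{S_i}(\Phi-\Phi_{S_i})^{\otimes2}\,d\mu\preceq\frac43I,
\end{equation}
and the remainder $W=\Omega\setminus\bigcup_iS_i$ satisfies $\int_WK(x,x)\,d\mu(x)\le C_0\gamma$. Here $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
{\em Step 1: good points.}
Let $\psi(x)=(\sqrt\lambda\,\phi(x))$, where $(\lambda,\phi)$ runs over a full orthonormal eigenbasis of $K$. Then $K(x,y)=\ip{\psi(x)}{\psi(y)}$ and $|\psi(x)|\ge1$. Put
$$
\delta(x)=\int K(x,y)\,|\psi(x)-\psi(y)|^2\,d\mu(y),\qquad\text{so that}\quad
\int\delta\,d\mu=2\sum\lambda(1-\lambda)=2\gamma .
$$
Fix $\alpha=1/50$, and call $x$ {\em good} if $\delta(x)\le\alpha^3K(x,x)$. Write
$$
V(x,\beta)=\{y:\ |\psi(y)-\psi(x)|\le\beta|\psi(x)|\}.
$$
If $x$ is good, Markov's inequality gives $\int_{V(x,\alpha)}K(x,y)\,d\mu(y)\ge1-\alpha$. On this set $K(x,y)\le(1+\alpha)K(x,x)$, and hence
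\begin{equation}\label{eq:volume}
K(x,x)\,\mu(V(x,\alpha))\ge\frac{1-\alpha}{1+\alpha}.
\end{equation}

{\em Step 2: packing.}
Take a maximal family of good points $x_1,\dots,x_m$ for which the sets $V(x_i,\alpha)$ are disjoint. For any good $x$, the set $V(x,\alpha)$ meets some $V(x_i,\alpha)$. Then $(1-\alpha)|\psi(x)|\le(1+\alpha)|\psi(x_i)|$, and the triangle inequality gives $x\in V(x_i,3\alpha)$. So we can choose disjoint sets $S_i$ that cover all good points and satisfy $V(x_i,\alpha)\subset S_i\subset V(x_i,3\alpha)$. Since $W$ contains no good point, the bound on $W$ holds with $C_0=2/\alpha^3$. For $y,y'\in S_i$, \eqref{eq:volume} yields
\begin{equation}\label{eq:clique}
K(y,y')\ge(1-6\alpha-9\alpha^2)K(x_i,x_i)\ge\frac{3}{4\mu(S_i)} .
\end{equation}
Consequently, for every $f$,
$$
\sum_i\int_{S_i}(f-f_{S_i})^2d\mu=\sum_i\frac1{2\mu(S_i)}\iint_{S_i\times S_i}\big(f(y)-f(y')\big)^2d\mu\,d\mu\le\frac43\EE(f).
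$$
By \eqref{eq:white}, this proves \eqref{eq:cores}.

{\em Step 3: counting.}
Let $f$ be a linear combination of the indicators $\mathbf 1_{S_i}$. Pairs of points in the same $S_i$ do not contribute to $\EE(f)$. For the other pairs use $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$. By \eqref{eq:clique},
$$
\EE(f)\le2\sum_i\int_{S_i}f(x)^2\int_{\Omega\setminus S_i}K(x,y)\,d\mu(y)\,d\mu(x)\le\frac12\|f\|^2 .
$$
Thus $K$ has at least $m$ eigenvalues in $[1/2,1]$. The function $\lambda+2\lambda(1-\lambda)$ is at least $1$ on $[1/2,1]$ and nonnegative on $[0,1]$. Summing it over the spectrum gives $m\le k+2\gamma$.
\end{proof}

\subsection{Centers for the remainder}

We now choose a few points $z$ to represent the remainder $W$. The cost of representing the neighbors of $z$ by $z$ is the matrix
$$
M_z=\int K(z,x)\big(\Phi(x)-\Phi(z)\big)^{\otimes2}d\mu(x).
$$
By \eqref{eq:white}, $\int M_z\,d\mu(z)=2I$. We do not try to cover all of $W$. We ask only that $K$ have small norm on the uncovered set.

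\begin{lemma}[Centers]\label{lem:centers}
Let $s>0$ with $\gamma\le s\le k$, and let $\theta=1/800$. There are points $z_1,\dots,z_t\in\Omega$ and weights $w_j>0$, where $0\le t\lesssim s$, such that
$$
\Big\|\sum_jw_jM_{z_j}\Big\|_{(s)}\lesssim\frac ks .
$$
Moreover, if $D(x)=\sum_jw_jK(z_j,x)$ and $U=\{x\in W: D(x)<\theta\}$, then
\begin{equation}\label{eq:thin}
\|Kf\|\le\|f\|/10\quad\text{for every $f$ supported in $U$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $p_z\in L^2(W,\mu)$ be the restriction of $K(z,\cdot)$ to $W$, and consider the operator $A=\int p_z\otimes p_z\,d\mu(z)$ on $L^2(W,\mu)$. For $f$ supported in $W$ we have $\ip{Af}{f}=\|Kf\|^2\le\ip{Kf}{f}$. So $\tr A\le C_0s$ by Lemma~\ref{lem:cores}. If $\tr A\le\theta$, the lemma holds with $t=0$. Otherwise put $t=\lceil C_0s/\theta\rceil$, and note that $s\le t\lesssim s$.

{\em Step 1: the invariant.}
Start with $B=3I$ on $\R^d$, $u=\|3I\|_{(t)}$, and $G=\theta I$ on $L^2(W,\mu)$. Then
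\begin{equation}\label{eq:invariant}
\Psi_u(B)\le t,\qquad G\succ0,\qquad\tr(AG^{-1})\le t .
\end{equation}
We will preserve \eqref{eq:invariant} through $t$ updates of the form
$$
B\leftarrow B+wM_z,\qquad u\leftarrow(1+1/t)u,\qquad G\leftarrow G-\frac{A}{4t}+w\,p_z\otimes p_z .
$$

{\em Step 2: one update.}
Let $a_i\ge0$ be the eigenvalues of $G^{-1/2}AG^{-1/2}$. Their sum is at most $t$, so $H=G-A/(4t)$ is positive definite. The eigenvalues of $AH^{-1}$ are $a_i'=a_i/(1-a_i/(4t))\le\frac43a_i$. Thus
$$
0<\Delta:=\tr(AH^{-1})-\tr(AG^{-1})=\frac1{4t}\sum_ia_ia_i'\le\frac1{4t}\sum_i(a_i')^2 .
$$
Define $\zeta(z)=\Delta^{-1}\ip{H^{-1}AH^{-1}p_z}{p_z}-\ip{H^{-1}p_z}{p_z}$. Then
$$
\int\zeta\,d\mu=\Delta^{-1}\sum_i(a_i')^2-\sum_ia_i'\ge4t-\frac43t>2t .
$$
Let $\xi$ be the functional from Lemma~\ref{lem:moving}. Since $B\succeq3I$,
$$
\int\xi(M_z)\,d\mu(z)=\xi(2I)\le\tfrac23\,\xi(B)\le2t .
$$
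Choose $z$ with $\zeta(z)>\xi(M_z)\ge0$, and set $w=1/\zeta(z)$. Then $\xi(wM_z)\le1$, which preserves the first condition in \eqref{eq:invariant}. The other two are preserved because, by the Sherman--Morrison formula,
$$
\tr\big[A(H+w\,p_z\otimes p_z)^{-1}\big]
=\tr(AH^{-1})-\frac{\ip{H^{-1}AH^{-1}p_z}{p_z}}{\zeta(z)+\ip{H^{-1}p_z}{p_z}}=\tr(AG^{-1}).
$$

{\em Step 3: conclusion.}
After $t$ updates, \eqref{eq:gauge} gives $\|B\|_{(t)}\le2e(3+3d/t)\lesssim k/s$. As $t$ is comparable to $s$, the first claim follows. Also $G=\theta I-A/4+\sum_jw_j\,p_{z_j}\otimes p_{z_j}\succ0$. By Jensen's inequality, $\ip{p_z}{f}^2\le\int K(z,x)f(x)^2d\mu(x)$. So for $f$ supported in $U$,
$$
\tfrac14\|Kf\|^2\le\theta\|f\|^2+\int Df^2\,d\mu\le2\theta\|f\|^2,
$$
which is \eqref{eq:thin}.
\end{proof}

\subsection{Routing}

The points of $U$ have no center yet, so we move them out of $U$. An ordinary random walk could pile up too much mass at one point, since \eqref{eq:thin} is only an $L^2$ bound. We obtain a pointwise bound by making the walk descend a suitable function.

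\begin{lemma}[Routing]\label{lem:routing}
If $U$ satisfies \eqref{eq:thin}, there are random points $\omega\sim\mu$ and $\omega'\in\Omega\setminus U$ such that $\PP\{\omega'=y\}\le3\mu(y)$ for all $y$, and
$$
\E\big(f(\omega)-f(\omega')\big)^2\le10\,\EE(f)\quad\text{for all }f .
$$
\end{lemma}

\begin{proof}
Let $K_Uf=\mathbf 1_U\cdot K(\mathbf 1_Uf)$. By \eqref{eq:thin}, the series $h=\sum_{j\ge0}(5K_U)^j\mathbf 1_U$ converges. The function $h$ vanishes off $U$, and on $U$ it satisfies $h\ge1$ and $Kh\le h/5$. Markov's inequality gives
\begin{equation}\label{eq:uphill}
\sum_{y:\,h(y)\ge h(x)}K(x,y)\mu(y)\le\frac15\qquad\text{for }x\in U .
\end{equation}
Start a walk at $\omega_0\sim\mu$. From $x\in U$, move to a point $y$ drawn from the distribution $K(x,y)\mu(y)$ conditioned on $h(y)<h(x)$. By \eqref{eq:uphill}, the conditioning increases probabilities by a factor of at most $5/4$. Stop at the first time $\tau\ge0$ with $\omega_\tau\notin U$. This time is finite because $h$ strictly decreases.

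We claim that for all $j\ge0$ and all $x,y$,
\begin{align}
\PP\{\tau>j,\ \omega_j=x\}&\le4^{-j}\mu(x),\label{eq:vertex}\\
\PP\{\tau>j,\ \omega_j=x,\ \omega_{j+1}=y\}&\le\tfrac54\,4^{-j}K(x,y)\mu(x)\mu(y)\,\mathbf 1_{\{h(x)>h(y)\}}.\label{eq:edge}
\end{align}
Indeed, \eqref{eq:vertex} is clear for $j=0$, and it implies \eqref{eq:edge} for the same $j$. For $y\in U$, sum \eqref{eq:edge} over $x$, and use the symmetry of $K$ and \eqref{eq:uphill} at the point $y$. This gives \eqref{eq:vertex} for $j+1$.

Set $\omega=\omega_0$ and $\omega'=\omega_\tau$. By \eqref{eq:edge},
$$
\PP\{\omega'=y\}\le\mu(y)\Big(1+\tfrac54\sum_{j\ge0}4^{-j}\Big)\le3\mu(y).
$$
By \eqref{eq:edge} and Minkowski's inequality, the $L^2$ norm of $f(\omega)-f(\omega')$ is at most
$\sum_{j\ge0}\big(\tfrac54\,4^{-j}\cdot2\EE(f)\big)^{1/2}=(10\,\EE(f))^{1/2}$.
\end{proof}

\subsection{Deterministic rounding}\label{s:rounding}

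The preceding lemmas will give every point a random center. We need to fix these random choices. A statement of this kind without exceptional points is the subject of the theorem of Marcus, Spielman and Srivastava \cite{MSS}. Here we can afford a few exceptions, since a singleton cell loses nothing, and an elementary argument suffices.

\begin{lemma}[Rounding with exceptions]\label{lem:rounding}
Let $v_1,\dots,v_n$ be finitely supported random vectors in $\R^d$. Put $A_i=\E v_i^{\otimes2}$ and $A=\sum_iA_i$. For every real $s>0$, there are a set $J\subset[n]$ with $|J|\le s$ and points $\hat v_i$ in the supports of $v_i$, $i\notin J$, such that
$$
\Big\|\sum_{i\notin J}\hat v_i^{\otimes2}\Big\|_{(s)}\le4\|A\|_{(s)} .
$$
\end{lemma}

\begin{proof}
We may assume that every $A_i$ is nonzero. Fix $u=2\|A\|_{(s)}$. Starting from $J=[n]$, we remove indices one at a time while maintaining
$$
\Psi_u(B)\le s,\qquad\text{where}\quad B=\sum_{i\notin J}\hat v_i^{\otimes2}+2\sum_{i\in J}A_i .
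$$
This holds initially by \eqref{eq:gauge}. Suppose $|J|>s$, and let $R=(uI-B)^{-1}$. Since $2\sum_{i\in J}\tr(RA_i)\le\Psi_u(B)\le s$, some $i\in J$ has $\tr(RA_i)<1/2$. Put $B_1=B-2A_i$ and $R_1=(uI-B_1)^{-1}$. The inequality $(I-H)^{-1}\succeq I+H$ for $0\preceq H\prec I$ gives $R\succeq R_1+2R_1A_iR_1$. Hence $\tr(R_1A_i)<1/2$ and
$$
\Delta:=\Psi_u(B)-\Psi_u(B_1)\ge2u\tr(R_1^2A_i)>0 .
$$
So the random variable $(u/\Delta)\tr(R_1^2v_i^{\otimes2})+\tr(R_1v_i^{\otimes2})$ has mean less than $1$. By Lemma~\ref{lem:fixed}, some value $\hat v_i$ satisfies $\Psi_u(B_1+\hat v_i^{\otimes2})\le\Psi_u(B)$, and we can remove $i$ from $J$. When $|J|\le s$, apply \eqref{eq:gauge}.
\end{proof}

\begin{proposition}[A partition with few surplus cells]\label{prop:surplus}
There is an absolute constant $C_1\ge1$ with the following property. For every $s>0$ with $\gamma\le s\le k$, some partition $\FF$ into at most $k+C_1s$ cells satisfies $\|I+B_\FF\|_{(s)}\lesssim k/s$.
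\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:cores}, \ref{lem:centers} and~\ref{lem:routing}, and define a random center $c\in\R^d$ as follows. If $\omega'\in S_i$, set $c=\Phi_{S_i}$. If $\omega'\in W\setminus U$, set $c=\Phi(z_j)$ with probability $w_jK(z_j,\omega')/D(\omega')$. In the second case $D(\omega')\ge\theta$. Using \eqref{eq:white} and \eqref{eq:cores}, we obtain
\begin{align*}
A:=\E(\Phi(\omega)-c)^{\otimes2}
&\preceq2\E\big(\Phi(\omega)-\Phi(\omega')\big)^{\otimes2}+2\E\big(\Phi(\omega')-c\big)^{\otimes2}\\
&\preceq20I+6\Big(\frac43I+\frac1\theta\sum_jw_jM_{z_j}\Big).
\end{align*}
Since $\|I\|_{(s)}\le3k/s$, it follows that $\|A\|_{(s)}\lesssim k/s$.

For $x\in\Omega$, let $v_x$ have the law of $\sqrt{\mu(x)}\,(\Phi(x)-c)$ conditioned on $\omega=x$. Then $\sum_x\E v_x^{\otimes2}=A$. Lemma~\ref{lem:rounding} selects a center for each $x$ outside a set $J$ of at most $s$ points. Group these $x$ according to their centers, and make each point of $J$ a singleton. There are at most $m+t+s\le k+C_1s$ cells. By \eqref{eq:best}, $B_\FF\preceq\sum_{x\notin J}\hat v_x^{\otimes2}$, which completes the proof.
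\end{proof}

\subsection{Merging}\label{s:merging}

The {\em escape probability} of a cell $F$ is $\EE(\mathbf 1_F)/\mu(F)$. It is the chance that one step of the chain $K$, started at a random point of $F$, leaves $F$. Cells that are easy to escape are cheap to merge.

\begin{lemma}[Successive mergers]\label{lem:merging}
Let $s>0$. Starting from a partition $\FF_0$, merge two cells at a time. Suppose that before each merger we are given a family of current cells whose escape probabilities sum to at least $s/2$. Then each merger can be chosen to involve a cell of the given family, in such a way that the partition $\FF_T$ after $T$ mergers satisfies
$$
\|I+B_{\FF_T}\|_{(s)}\le24\,(1+12/s)^T\,\|I+B_{\FF_0}\|_{(s)} .
$$
\end{lemma}

\begin{proof}
Let the current partition $\FF$ have cells $F_a$ of masses $\mu_a$. Put $w_{ab}=\ip{K\mathbf 1_{F_a}}{\mathbf 1_{F_b}}$ and $\pi_{ab}=w_{ab}/\mu_a$. The escape probability of $F_a$ is $\sum_{b\ne a}\pi_{ab}$. Merging $F_a$ and $F_b$ increases $B_\FF$ by
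$$
M_{ab}=\frac{\mu_a\mu_b}{\mu_a+\mu_b}(\Phi_{F_a}-\Phi_{F_b})^{\otimes2}.
$$
For $v\in\R^d$ and $f=\ip{\Phi}{v}$, we have by \eqref{eq:stable} and \eqref{eq:white}
$$
\sum_{a\ne b}\pi_{ab}\ip{M_{ab}v}{v}=\sum_{a<b}w_{ab}(f_{F_a}-f_{F_b})^2=\EE(P_\FF f)\le2\ip{(I+B_\FF)v}{v}.
$$
Draw a pair $(a,b)$, with $F_a$ in the given family and $b\ne a$, with probability proportional to $\pi_{ab}$. Then
\begin{equation}\label{eq:ward}
\E M_{ab}\preceq\frac4s\,(I+B_\FF).
\end{equation}

If $s\le12$, always choose the pair in the support with the smallest $\tr M_{ab}$. By \eqref{eq:ward}, each merger multiplies $\tr(I+B_\FF)$ by at most $1+4/s$. The claim follows because in this range $\tr B/s\le\|B\|_{(s)}\le13\tr B/s$ for all $B\succeq0$.

If $s>12$, put $t=s/12$ and start with $u=\|I+B_{\FF_0}\|_{(t)}\le12\|I+B_{\FF_0}\|_{(s)}$. Apply Lemma~\ref{lem:moving} to $I+B_\FF$ at each step. By \eqref{eq:ward}, $\E\xi(M_{ab})\le(4/s)\cdot3t=1$, so we can choose a pair with $\xi(M_{ab})\le1$. The potential stays at most $t$, while $u$ is multiplied by $1+12/s$. Conclude by \eqref{eq:gauge} and $\|\cdot\|_{(s)}\le\|\cdot\|_{(t)}$.
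\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{s:proof}

{\em Finite spaces.}
By Lemma~\ref{lem:one}, it suffices to achieve $\|B_\FF\|\lesssim1/\e$. If $C_1\gamma\le\e k$, this follows from Proposition~\ref{prop:surplus} with $s=\e k/C_1$.

Suppose $C_1\gamma>\e k$, and apply the proposition with $s=\gamma$. Note that $I-K\succeq\frac12(I-K^2)$ and $\tr K^2=k-\gamma$. So in any partition $\GG$ with $N>k$ cells, the escape probabilities sum to
$$
\tr\big[P_\GG(I-K)\big]\ge\tfrac12\tr\big[P_\GG(I-K^2)\big]\ge\tfrac12(N-k+\gamma)\ge\gamma/2 .
$$
We can therefore use Lemma~\ref{lem:merging}, with $s=\gamma$, until at most $k$ cells remain. This takes at most $C_1\gamma+1$ mergers. Since $\|B\|\le\min(1,\gamma)\|B\|_{(\gamma)}$ for $B\succeq0$, the final partition satisfies
$$
\|B_\FF\|\lesssim\min(1,\gamma)\Big(1+\frac{12}\gamma\Big)^{C_1\gamma+1}\frac k\gamma\le13\,e^{12C_1}\frac k\gamma\lesssim\frac1\e .
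$$

{\em General spaces.}
Approximating $\Phi$ in $L^2$ by a simple function, we find a finite partition $\GG$ into sets of positive measure with $\|B_\GG\|\le1$. Lemma~\ref{lem:one} and \eqref{eq:stable} give $\|f-P_\GG f\|^2\le3\EE(f)$ and $\EE(P_\GG f)\le8\EE(f)$. The operator $P_\GG KP_\GG$ defines an admissible kernel on the finite space of cells of $\GG$. Its trace is at most $k$, and its Dirichlet form is the restriction of $\EE$. The finite case yields a coarsening $\FF$ of $\GG$ with at most $(1+\e)k$ cells such that
$$
\|f-P_\FF f\|^2=\|f-P_\GG f\|^2+\|P_\GG f-P_\FF f\|^2\le\Big(3+\frac{8C}\e\Big)\EE(f).
$$
This proves Theorem~\ref{thm:kernel}, and with it Theorem~\ref{thm:main}. \qed

\begin{remark}[Efficiency]
Given $K$ as an $n\times n$ matrix, the construction is deterministic and uses polynomially many real arithmetic operations and eigendecompositions. Each stage makes $O(n)$ choices among polynomially many candidates, and the law of $\omega'$ given $\omega$ is computed by recursion in the order of $h$. For the uniform measure, the admissible kernels of trace $k$ are, up to scaling, the feasible points of the Peng--Wei relaxation of $k$-means \cite{PW}. So Theorem~\ref{thm:kernel} rounds any feasible point without looking at the data or the objective.
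\end{remark}

\subsection{Entropy: proof of Theorem~\ref{thm:entropy}}

We split $\Omega$ according to how much the mechanism reveals, and truncate the mechanism on each piece. We may take $dQ_x=g(x,\cdot)\,dQ$. Put $\delta=\e/2$ and
$$
\iota(x)=\int\log_+g(x,z)\,dQ_x(z),\qquad J(x)=\lfloor\iota(x)\rfloor+1,\qquad\Omega_j=\{J=j\}.
$$
Since $g\log g\ge-1/e$, we have $\E J\le I(\omega;Z)+2$.

Fix $j$ with $\mu(\Omega_j)>0$. For $x\in\Omega_j$, Markov's inequality shows that the event $\{z: g(x,z)\le e^{(1+\delta)j}\}$ has $Q_x$-probability at least $\delta/(1+\delta)\ge\delta/2$. Let $Q_x'$ be $Q_x$ conditioned on this event. Then
$$
Q_x'\le\frac2\delta\,Q_x\qquad\text{and}\qquad Q_x'\le\frac2\delta\,e^{(1+\delta)j}\,Q .
$$
By \eqref{eq:complexity}, the mechanism $(Q_x')$ on $\Omega_j$, with the normalized measure, has complexity at most $(2/\delta)e^{(1+\delta)j}$. Theorem~\ref{thm:main} with parameter $1$ partitions $\Omega_j$ into at most $(4/\delta)e^{(1+\delta)j}$ cells. Let $\FF$ consist of all these cells, for all $j$. Use $\hat f(z)=\E[f|Z=z]$ as the predictor in \eqref{eq:best}. This gives
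$$
\int_{\Omega_j}(f-P_\FF f)^2d\mu\le C\int_{\Omega_j}\!\int\big(f(x)-\hat f(z)\big)^2dQ_x'\,d\mu\le\frac{2C}\delta\int_{\Omega_j}\!\int\big(f(x)-\hat f(z)\big)^2dQ_x\,d\mu .
$$
Summing over $j$ proves \eqref{eq:main}. By Gibbs' inequality,
$$
H(J)\le\delta\E J+\log\sum_{j\ge1}e^{-\delta j}\le\delta\E J+\log(1/\delta).
$$
Therefore
$$
H(\FF)\le H(J)+(1+\delta)\E J+\log(4/\delta)\le(1+\e)\E J+2\log(4/\e),
$$
as claimed. \qed

\subsection{Optimality}

\begin{proposition}[Optimality]\label{prop:opt}
Let $\e\in(0,1/2]$. For all sufficiently large $n$, there are a mechanism $Z$ and a random vector $X$ on $[n]$ with the following property. Every partition $\FF$ that satisfies either the cardinality bound of Theorem~\ref{thm:main} or the entropy bound of Theorem~\ref{thm:entropy} has
$$
\|\Loss(X|\FF)\|\ge\frac1{2\e}\|\Loss(X|Z)\|>0 .
$$
\end{proposition}

\begin{proof}
Let $\omega$ be uniform, and let $X(i)=e_i$ be the standard basis of $\R^n$. The mechanism outputs an erasure symbol with probability $2\e$, and outputs $\omega$ otherwise. Then $\Loss(X|Z)=2\e\Sigma_X$ has norm $2\e/n$, and
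$$
k(Z)=(1-2\e)n+2\e,\qquad I(\omega;Z)=(1-2\e)\log n .
$$
For large $n$, either bound excludes the partition into singletons. So two points $i\ne j$ share a cell. The variable $\ip{X}{e_i-e_j}/\sqrt2$ has variance $1/n$, and its conditional expectation is zero. Hence $\|\Loss(X|\FF)\|\ge1/n$.
\end{proof}

\section{Anonymity}\label{s:anon}

\subsection{Proof of Theorem~\ref{thm:anon}}

(a) Let $q(i,\cdot)$ be the densities of the $Q_i$ with respect to a common measure $\nu$. The best adversary names the most likely individual, so $\rho(Z)=\frac1n\int\max_iq(i,z)\,d\nu(z)$. By \eqref{eq:complexity}, $k(Z)\le n\rho(Z)$. Theorem~\ref{thm:main} gives a partition with $N\le(1+\e)n\rho(Z)$ cells. Its re-identification probability is $N/n$.

(b) By Bayes' rule, $\rho_i(Z)=K(i,i)/n$. Since $K$ is positive semidefinite, all transition probabilities $K(i,j)/n$ are at most $1/r$. This property passes to the components, and the conclusion is additive over them. So we may assume that $K$ is irreducible. Put $k_0=n/r\ge\tr K\ge1$. If $d=0$, a single group suffices. Otherwise, Theorem~\ref{thm:kernel} with $\e=1$ gives a partition with at most $2k_0$ cells and $\|B_\FF\|\lesssim1$. As $d\le2k_0$, we have $\|I+B_\FF\|_{(k_0)}\lesssim1$.

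Call a cell {\em small} if it has fewer than $r/2$ points. A small cell has escape probability greater than $1/2$, and any merger involving a small cell reduces the number of small cells. We proceed in phases $j=0,1,\dots$, with $s_j=2^{-j}k_0$. Phase $j$ begins with at most $2s_j$ small cells. As long as more than $s_j$ remain, we apply Lemma~\ref{lem:merging} with $s=s_j$ to the family of small cells. There are at most $2s_j$ mergers in this phase, so $\|I+B_\FF\|_{(s_j)}$ grows by a factor of at most $24e^{24}$. Passing from $s_j$ to $s_{j+1}$ costs another factor of at most $2$.

Stop after the first phase with $2^{-j}\le\eta$. The small cells now contain at most $\eta k_0\cdot r/2\le\eta n$ individuals. There were $O(\log(1/\eta))$ phases, so $2+\|B_\FF\|\le\eta^{-C}$. Lemma~\ref{lem:one} completes the proof. \qed

\subsection{Exceptions are necessary}

A curator can withhold the exceptional records. We do not know the best dependence on $\eta$ in Theorem~\ref{thm:anon}(b), but one cannot take $\eta=0$.

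\begin{proposition}[One outlier]\label{prop:outlier}
Let $m,r\ge2$ be integers and $n=mr+1$. There are Boolean data and a mechanism with all individual risks at most $1/r$ such that every partition without singletons satisfies
$$
\|\Loss(X|\FF)\|\ge\frac m2\,\|\Loss(X|Z)\|>0 .
$$
\end{proposition}

\begin{proof}
Take $r$ copies of each of $e_1,\dots,e_m\in\R^m$, and one record equal to $0$. The mechanism groups identical records and attaches the zero record to a uniformly random group. It outputs this partition and the cell of $\omega$. All posterior probabilities are at most $1/r$, and $\Loss(X|Z)=\frac{r}{(r+1)mn}I$. In a fixed partition without singletons, the zero record shares a cell with a copy of some $e_j$. These two records alone contribute at least $1/(2n)$ to the loss in coordinate $j$.
\end{proof}

\section{Three mechanisms}\label{s:more}

Theorem~\ref{thm:main} allows one to construct a partition by analyzing any convenient kind of noise.

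\subsection{Gaussian noise}

Gaussian observations were used to decompose measures into pieces of small covariance by Eldan \cite{Eldan} and by El Alaoui and Montanari \cite{EM}. Our theorem turns such observations into partitions.

\begin{corollary}[Matrix bound on the covariance loss]\label{cor:gauss}
If $|X|\le1$ almost surely and $k\ge3$, then some partition into at most $k$ cells satisfies
$$
\Loss(X|\FF)\preceq C\,\Sigma_X\big(I+(\log k)\Sigma_X\big)^{-1}.
$$
\end{corollary}

\begin{proof}
Let $t=\frac14\log(k/2)$, which is comparable to $\log k$. Let $Z=\sqrt t\,X+G$ with an independent standard Gaussian vector $G$. By Jensen's inequality, $1/\bar q(z)\le\int q(y,z)^{-1}d\mu(y)$. Substituting this into the identity in \eqref{eq:complexity} and computing the Gaussian integral, we get
$$
k(Z)\le\E\exp\big(t|X-X'|^2\big)\le e^{4t}=k/2,
$$
where $X'$ is an independent copy of $X$. The best affine predictor of $X$ from $Z$ has error covariance $\Sigma_X(I+t\Sigma_X)^{-1}$. Apply \eqref{eq:best} and Theorem~\ref{thm:main} with $\e=1$.
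\end{proof}

Since $\lambda^2/(1+\lambda\log k)^2\le\lambda/(4\log k)$ and $\tr\Sigma_X\le1$, taking the Frobenius norm gives the bound $O(1/\sqrt{\log k})$ of \cite{JSS}.

\subsection{A random partition}

\begin{corollary}[From average queries to all queries]
Let $\mathcal H$ be a finite family of functions on a finite probability space. Suppose that for every probability distribution $\nu$ on $\mathcal H$, some partition $\GG$ into at most $k$ cells satisfies $\sum_f\nu(f)\Loss(f|\GG)\le\delta$. Then, for every $\e\in(0,1]$, one partition $\FF$ into at most $(1+\e)k$ cells satisfies
$$
\Loss(f|\FF)\le C\delta/\e\quad\text{for all }f\in\mathcal H .
$$
\end{corollary}

\begin{proof}
By von Neumann's minimax theorem, there is a random partition $\GG$ into at most $k$ cells with $\E\Loss(f|\GG)\le\delta$ for all $f\in\mathcal H$. Draw $\GG$ independently of $\omega$, and let $Z$ consist of $\GG$ and the cell containing $\omega$. Then $k(Z)\le k$ and $\Loss(f|Z)=\E\Loss(f|\GG)$. Apply Theorem~\ref{thm:main}.
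\end{proof}

Neither the error nor the number of cells depends on the size of $\mathcal H$.

\subsection{A random neighbor}

\begin{corollary}[Coarsening a graph]
The vertices of any simple $r$-regular graph on $n$ vertices, $r\ge1$, can be partitioned into at most $2n/r$ sets $F_j$ so that every function $f$ satisfies
$$
\sum_j\sum_{v\in F_j}\big(f(v)-f_{F_j}\big)^2\le\frac Cr\sum_{\text{edges }uv}\big(f(u)-f(v)\big)^2 .
$$
\end{corollary}

\begin{proof}
Let $Z$ be a uniformly random neighbor of a uniformly random vertex $\omega$. Then $k(Z)=n/r$, and $\Loss(f|Z)\le\E(f(\omega)-f(Z))^2$ by \eqref{eq:best}. Apply Theorem~\ref{thm:main} with $\e=1$.
\end{proof}

A disjoint union of cliques shows that $n/(r+1)$ sets may be needed.

\end{document}
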